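# AN ADDITIVE SCHWARZ METHOD FOR NONSYMMETRIC AND STRONGLY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badea and Wang proved geometric convergence of an additive Schwarz method for symmetric variational inequalities. Without symmetry their iteration can diverge for every damping parameter. We give a modified method that converges geometrically, from every feasible initial guess, for every strongly monotone Lipschitz operator. We assume that differences of feasible points have admissible decompositions with a constant $C_0$. The method needs $O\big(N\sqrt{C_0}\,(1+\gamma)\log\frac{2+\gamma}{\varepsilon}\big)$ sweeps of parallel local solves, where $N$ is the overlap number and $\gamma$ measures the distance of the operator from the inner product. For $N=2$, no method based on operator applications, local solves and linear combinations has a better order of rate in $C_0$ and $\gamma$. For bilinear forms and constraint decompositions, a second scheme contracts the norm of the error. For obstacle problems with divergence-free convection, the bound for its two-level version depends on the convection only through the Péclet number of the coarse mesh.

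## 1. Introduction

Schwarz methods replace a large boundary value problem by many small ones that can be solved at the same time. For linear equations their theory covers both symmetric and nonsymmetric operators; see Cai and Widlund [7] and Toselli and Widlund [18].

Nonsymmetric operators are equally common in variational inequalities. An obstacle problem with a transport term is in general not a minimization problem. The same is true of a quasilinear problem whose flux is not a gradient.

For symmetric forms, Badea and Wang [5, Theorem 2.2] proved geometric convergence of the damped additive method under a hypothesis called H1. They verified H1 for obstacle problems started below the solution, with a sign condition on the stiffness matrix in the discrete case. Neither restriction appears in the later theories of Tai [17], Badea, Tai and Wang [4], Badea [1] and Park [14]. Park also introduced momentum [15] and found the exact contraction factor of successive corrections [16]. All these results rest on the decrease of an energy.

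Other approaches use comparison principles (Zeng and Zhou [21]) or treat a sufficiently small perturbation of a minimization problem (Badea and Krause [3]). Bueler and Farrell [6] extended Tai's method to general operators and tested it numerically. Schwarz–Richardson iterations for monotone operators were studied by Munteanu and Pavarino [11] for equations and by Badea [2] for inequalities. Thus we do not claim the first convergent Schwarz method for monotone operators, and we have not been able to compare our estimates in detail with those of [2].

Our aim is to extend the theorem of [5] to strongly monotone Lipschitz operators, with the best possible dependence on the decomposition constant and on the operator. We use no energy, H1, maximum principle or smallness condition. To our knowledge, the following results are new.

- Under a decomposition hypothesis for all pairs of feasible points, a modified additive method has rate of order $1/(N\sqrt{C_0}(1+\gamma))$ per sweep (Theorem 2.2). For $N=2$ this order is optimal in a natural class of methods (Theorem 2.3).
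- For bilinear forms and constraint decompositions, a method with nonsymmetric local problems contracts the error norm, as in [5] (Theorem 2.4). This gives a two-level estimate for obstacle problems in which divergence-free convection enters only through the coarse Péclet number (Theorem 4.1).

Several ingredients are borrowed. Preconditioning by the symmetric part is classical [20]. The outer iteration is related to the dual extrapolation of Nesterov and Scrimali [13] and to operator extrapolation [9, 10]. The inner iteration is a restarted accelerated gradient method in the form given by Tseng [19]. The lower bound uses a tridiagonal example in the manner of [12], and Theorem 2.4 combines Tai's decompositions [17] with the reflection of Malitsky and Tam [10].

The main new step is Theorem 2.1. It shows that the auxiliary symmetric problems need only be solved to the fixed relative accuracy $1/9$, however large $\gamma$ is. We obtain this by extrapolating twice as far as usual, which produces a term that absorbs the inner errors.

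Section 2 contains the abstract theory. Section 3 applies it to obstacle problems in a Sobolev space, and Section 4 to their finite element approximations.

## 2. An abstract framework without symmetry

### 2.1. An iterative scheme

Let $V$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Its dual $V'$ has norm $\|\cdot\|_*$. Let $K\subset V$ be nonempty, closed and convex, let $A:K\to V'$, and let $f\in V'$. We seek $u\in K$ with

$$\langle Au-f,\,v-u\rangle\ge0\qquad\forall v\in K.\tag{2.1}$$

Define $B:K\to V'$ by $\langle Bv,w\rangle=\langle f-Av,w\rangle+(v,w)$. Our assumption on the operator is the following.

**(A)** *There is $\gamma\ge0$ such that, for all $v,w\in K$,*
$$\langle Av-Aw,v-w\rangle\ge\|v-w\|^2,\qquad \|Bv-Bw\|_*\le\gamma\|v-w\|.$$

The first inequality says that $\langle Bv-Bw,v-w\rangle\le0$. Since $A$ is continuous and strongly monotone, (2.1) has exactly one solution [8, Chapter III].

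Every $\mu$-strongly monotone, $L$-Lipschitz operator satisfies (A) after division by $\mu$, with $\gamma=(L^2/\mu^2-1)^{1/2}$. If $\langle Av,w\rangle=a(v,w)$ for a bounded coercive bilinear form $a$, we take the symmetric part of $a$ as inner product. Then $\gamma$ is the norm of the skew part, and the setting of [5] is $\gamma=0$.

Let $V_1,\dots,V_J$ be closed subspaces of $V$. For $v\in K$ put $K_i(v)=\{z\in V_i:v+z\in K\}$.

**(D)** *There are a constant $C_0\ge1$ and an integer $N\ge1$ with the following properties.*

1. *For all $v,w\in K$ there are $w_i\in K_i(v)$ with $w-v=\sum_iw_i$ and $\sum_i\|w_i\|^2\le C_0\|w-v\|^2$.*
2. *For $z_i\in V_i$ one has $\|\sum_iz_i\|^2\le N\sum_i\|z_i\|^2$. For $v\in K$ and $z_i\in K_i(v)$ one has $v+N^{-1}\sum_iz_i\in K$.*

Part 2 always holds with $N=J$. Part 1 is the admissible decomposition of [5]. There it is required only for $w=u$ and $v$ an iterate. We require it for all pairs, as in [14]. For the obstacle problem, the usual partition of unity gives both versions with the same constant.

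The iteration of [5] solves the inequality on each $u_n+K_i(u_n)$ and adds $\rho$ times the sum of the corrections to $u_n$. It has to be changed when symmetry is dropped.

**Example 2.1.** Regard $V=K=\mathbb C^2$ as a real space, let $V_1,V_2$ be the complex coordinate axes, and take $f=0$ and
$$a(v,w)=\operatorname{Re}(w^*Mv),\qquad M=I+\mathrm i\begin{pmatrix}1&3\\3&1\end{pmatrix}.$$
Then $a(v,v)=|v|^2$, $u=0$ and $C_0=1$. Hypothesis H1 holds because there is no constraint. If $u_n$ is a multiple of $(1,-1)$, then $Mu_n=(1-2\mathrm i)u_n$, and so
$$u_{n+1}=\Big(1-\rho\,\frac{1-2\mathrm i}{1+\mathrm i}\Big)u_n=\Big(1+\rho\,\frac{1+3\mathrm i}{2}\Big)u_n.$$
From $u_0=(1,-1)$ the iteration diverges for every $\rho>0$.

We shall apply Schwarz corrections to symmetric problems whose load changes slowly. For $g\in V'$ let $v_g$ minimize $F_g(v)=\frac12\|v\|^2-\langle g,v\rangle$ on $K$, and define the gap $\Delta_g(v)=F_g(v)-F_g(v_g)$. The optimality condition for $v_g$ gives

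$$\Delta_g(v)\ge\tfrac12\|v-v_g\|^2\qquad\forall v\in K.\tag{2.2}$$

Problem (2.1) says that $u=v_{Bu}$. We measure the initial error by

$$E(v):=\Delta_{Bu}(v)=\tfrac12\|v-u\|^2+\langle Au-f,v-u\rangle.\tag{2.3}$$

For a symmetric form this is the usual energy error.

Put $\rho=1/N$ and $m=\lceil\sqrt{8C_0}\,\rceil$. Let $\theta_1=1$, and define $\theta_k\in(0,1)$ for $k\ge2$ by $(1-\theta_k)\theta_k^{-2}=\theta_{k-1}^{-2}$. Then $\theta_k^{-1}\ge\theta_{k-1}^{-1}+\frac12$, so $\theta_k\le2/(k+1)$.

**Algorithm 2.1** (one cycle from $v\in K$ with load $g$). *Set $y_0=p_0=v$ and $z_i^0=0$. For $k=1,\dots,m$:*

1. *Set $x_k=(1-\theta_k)y_{k-1}+\theta_kp_{k-1}$.*
2. *For all $i$ in parallel, find $z_i^k\in K_i(v)$ such that*
$$\big(x_k+\theta_k(z_i^k-z_i^{k-1}),\,z-z_i^k\big)\ge\langle g,z-z_i^k\rangle\qquad\forall z\in K_i(v).\tag{2.4}$$
3. *Set $p_k=v+\rho\sum_iz_i^k$ and $y_k=(1-\theta_k)y_{k-1}+\theta_kp_k$.*

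*Return $y_m$.*

We call one round of local problems a *sweep*. All $p_k$ and $y_k$ lie in $K$ by (D). The first sweep is exactly a step of the method of [5] for the functional $F_g$.

**Algorithm 2.2.** *Let $\alpha=1/(2+24\gamma)$. Choose $u_0\in K$, and set $u_{-1}=u_0$ and $g_0=Bu_0$. For $n=0,1,\dots$:*

1. *Update the load by*
$$(1+\alpha)g_{n+1}=g_n+\alpha\,(3Bu_n-2Bu_{n-1}).\tag{2.5}$$
2. *Obtain $u_{n+1}$ from $u_n$ by $5N$ consecutive cycles of Algorithm 2.1 with load $g_{n+1}$.*

No global problem is solved. The operator $A$ is evaluated once per step, at a point of $K$.

### 2.2. Some technical estimates

We begin with the inner iteration. The argument is the standard one for accelerated gradient methods [19], carried out on the product of the sets $K_i(v)$.

**Lemma 2.1.** *Under (D), Algorithm 2.1 satisfies $\Delta_g(y_m)\le(1-\rho/2)\Delta_g(v)$.*

*Proof.* Write $F=F_g$ and decompose $v_g-v=\sum_iw_i$ as in (D). Put
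$$p=v+\rho(v_g-v),\qquad Z_k=\sum_i\|w_i-z_i^k\|^2,\qquad T_k=\sum_i\|z_i^k-z_i^{k-1}\|^2.$$
Let $\ell_k\le F$ be the affine function tangent to $F$ at $x_k$. Since $y_k-x_k=\theta_k\rho\sum_i(z_i^k-z_i^{k-1})$, part 2 of (D) gives
$$F(y_k)=\ell_k(y_k)+\tfrac12\|y_k-x_k\|^2\le(1-\theta_k)F(y_{k-1})+\theta_k\ell_k(p_k)+\tfrac12\rho\theta_k^2T_k.$$
Take $z=w_i$ in (2.4), multiply by $\rho$ and sum over $i$. This gives
$$\ell_k(p_k)-\ell_k(p)\le\rho\theta_k\sum_i(z_i^k-z_i^{k-1},w_i-z_i^k)=\tfrac12\rho\theta_k(Z_{k-1}-Z_k-T_k).$$
Together, the two estimates yield
$$\frac{F(y_k)-F(p)}{\theta_k^2}\le\frac{1-\theta_k}{\theta_k^2}\big(F(y_{k-1})-F(p)\big)+\frac\rho2(Z_{k-1}-Z_k).$$
These inequalities telescope, so $F(y_m)-F(p)\le\frac12\rho\theta_m^2Z_0$. By (D) and (2.2), $Z_0\le2C_0\Delta_g(v)$. Also $\theta_m^2\le1/(2C_0)$. Hence $F(y_m)-F(p)\le\frac\rho2\Delta_g(v)$. Finally, $\Delta_g(p)\le(1-\rho)\Delta_g(v)$ by convexity. ∎

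We turn to the outer iteration. Expanding the definitions gives

$$\langle g-Bu,\,v-u\rangle=E(v)+\Delta_g(u)-\Delta_g(v)\qquad\forall g\in V',\ v\in K.\tag{2.6}$$

Let $\{u_n\}$ be any sequence in $K$ with $u_{-1}=u_0$, and let $\{g_n\}$ satisfy (2.5). We use the vectors
$$e_n=u_n-u,\qquad d_n=u_n-u_{n-1},\qquad b_n=Bu_n-Bu,\qquad c_n=b_n-b_{n-1},$$
the gaps
$$D_n=\Delta_{g_n}(u),\qquad G_n=\Delta_{g_n}(u_{n-1}),\qquad R_n=\Delta_{g_n}(u_n),\qquad E_n=E(u_n),$$
and the numbers
$$P_n=-\langle b_n,e_n\rangle,\qquad Y_n=\langle c_n,e_n\rangle.$$
Thus $G_n$ and $R_n$ are the gaps before and after the $n$th inner solve. The four gaps are nonnegative, and $P_n\ge0$ by (A).

**Lemma 2.2.** *For $n\ge0$,*

$$\begin{aligned}&(1+\alpha)(D_{n+1}+G_{n+1}-2R_{n+1})+2\alpha(E_{n+1}+P_{n+1}+Y_{n+1})\\&\qquad\le D_n+R_n+\alpha(E_n+P_n+2Y_n)+4\alpha\langle c_n,d_{n+1}\rangle.\end{aligned}\tag{2.7}$$

*Proof.* By (2.5),
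$$(1+\alpha)(g_{n+1}-Bu)-(g_n-Bu)=\alpha(b_n+2c_n).$$
We test this equation with $\hat e=2e_{n+1}-e_n=e_n+2d_{n+1}$. Identity (2.6), with $v=u_{n+1}$ and with $v=u_n$, gives
$$\begin{aligned}\langle g_{n+1}-Bu,\hat e\rangle&=2E_{n+1}-E_n+D_{n+1}+G_{n+1}-2R_{n+1},\\ \langle g_n-Bu,\hat e\rangle&\le2E_{n+1}-E_n+D_n+R_n.\end{aligned}$$
In the second line we dropped the term $-2\Delta_{g_n}(u_{n+1})$. For the right-hand side, note that $\langle b_n,e_{n+1}\rangle=-(P_{n+1}+Y_{n+1})$. Hence $\langle b_n,d_{n+1}\rangle=P_n-P_{n+1}-Y_{n+1}$, and
$$\langle b_n+2c_n,\hat e\rangle=P_n+2Y_n-2(P_{n+1}+Y_{n+1})+4\langle c_n,d_{n+1}\rangle.$$
Substituting these three relations proves (2.7). ∎

The left side of (2.7) contains the full gap $G_{n+1}$. This matters because, in the presence of constraints, a gap is not bounded by a multiple of a squared distance.

### 2.3. Convergence

The first theorem does not depend on the choice of inner solver.

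**Theorem 2.1.** *Assume (A). Let $\alpha$, $u_{-1}$ and $g_n$ be as in Algorithm 2.2, and let $u_n\in K$ be any points such that*

$$\Delta_{g_n}(u_n)\le\tfrac19\,\Delta_{g_n}(u_{n-1}),\qquad n\ge1.\tag{2.8}$$

*Then, for all $n\ge0$,*

$$\|u_n-u\|^2\le8(1+\gamma)^2(1+\alpha)^{-n}E(u_0).\tag{2.9}$$

*Proof.* Define
$$\Lambda_0=D_0+R_0+\alpha(E_0+P_0),\qquad \Lambda_n=D_n+\tfrac49G_n+\alpha(E_n+P_n+2Y_n)\quad(n\ge1).$$

1. Let $n\ge1$. By (2.2) and (2.8), $\|d_n\|\le\sqrt{2G_n}+\sqrt{2R_n}\le2\sqrt{G_n}$. Since $\|c_n\|_*\le\gamma\|d_n\|$ and $\alpha\gamma\le\frac1{24}$, we obtain

$$4\alpha|\langle c_n,d_{n+1}\rangle|\le\tfrac13(G_n+G_{n+1}),\tag{2.10}$$

$$2\alpha|Y_n|\le\tfrac16\sqrt{G_n}\,\|e_n\|\le\tfrac16G_n+\tfrac1{24}\|e_n\|^2.\tag{2.11}$$

2. We show that $(1+\alpha)\Lambda_{n+1}\le\Lambda_n$ for $n\ge0$. The right side of (2.7) is at most $\Lambda_n+\frac13G_{n+1}$. For $n\ge1$ this follows from (2.8) and (2.10), and for $n=0$ from $c_0=0$.

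By (2.8), the left side of (2.7) is at least
$$(1+\alpha)\Lambda_{n+1}+\tfrac13G_{n+1}+\alpha\Big[\tfrac13G_{n+1}+(1-\alpha)(E_{n+1}+P_{n+1})-2\alpha Y_{n+1}\Big].$$
The bracket is nonnegative by (2.11), because $\alpha\le\frac12$ and $E_{n+1}\ge\frac12\|e_{n+1}\|^2$. This proves the claim.

3. For $n\ge1$, (2.2), (2.8) and the Cauchy–Schwarz inequality give
$$\|e_n\|^2\le\Big(\sqrt{2D_n}+\sqrt{2G_n/9}\Big)^2\le3\big(D_n+\tfrac5{18}G_n\big).$$
With (2.11) it follows that
$$\Lambda_n\ge D_n+\tfrac5{18}G_n-\tfrac1{24}\|e_n\|^2\ge\tfrac14\|e_n\|^2.$$

4. It remains to bound $\Lambda_0$. We have $g_0-Bu=b_0$. Identity (2.6) with $v=u_0$ gives $R_0=D_0+E_0+P_0$. With $v=v_{g_0}$ it gives
$$D_0=\langle b_0,v_{g_0}-u\rangle-E(v_{g_0})\le\tfrac12\|b_0\|_*^2\le\gamma^2E_0.$$
Also $P_0\le\gamma\|e_0\|^2\le2\gamma E_0$. Therefore
$$\Lambda_0=2D_0+(1+\alpha)(E_0+P_0)\le2(1+\gamma)^2E_0.$$
Steps 2–4 prove (2.9) for $n\ge1$. The case $n=0$ follows from (2.3). ∎

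Our main result follows.

**Theorem 2.2.** *Assume (A) and (D), and let $u_0\in K$ be arbitrary. The iterates of Algorithm 2.2 lie in $K$. If $k=5Nmn$ is the number of sweeps used to compute $u_n$, then*

$$\|u_n-u\|^2\le8(1+\gamma)^2\exp\Big(-\frac{k}{480\,N\sqrt{C_0}\,(1+\gamma)}\Big)E(u_0).\tag{2.12}$$

*In particular, for $0<\varepsilon<1$, the bound $\|u_n-u\|^2\le\varepsilon^2E(u_0)$ is reached after $O\big(N\sqrt{C_0}(1+\gamma)\log\frac{2+\gamma}\varepsilon\big)$ sweeps.*

*Proof.* By Lemma 2.1, $5N$ cycles multiply the gap by at most $(1-\frac1{2N})^{5N}\le e^{-5/2}<\frac19$. Thus Theorem 2.1 applies. Now use $m\le4\sqrt{C_0}$ and
$$\log(1+\alpha)\ge\frac{\alpha}{1+\alpha}\ge\frac1{24(1+\gamma)}.\qquad∎$$

**Remark 2.1.** Any solver with a uniform energy contraction for the symmetric problem can replace Algorithm 2.1. One repeats it until (2.8) holds, and the number of repetitions does not depend on $\gamma$. Energy estimates for multiplicative and multigrid methods, such as those of [4, 16], therefore also yield solvers for (2.1).

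### 2.4. A lower bound

Fix $C_0\ge3$ and $\gamma\ge0$, and put $\kappa=(C_0-1)/2$. On the space $V=\ell^2$ of sequences $(v_j)_{j\ge1}$ define

$$\begin{aligned}(v,w)&=\sum_j\big[v_jw_j+\kappa(v_{j+1}-v_j)(w_{j+1}-w_j)\big],\\ \langle Av,w\rangle&=(v,w)+\gamma\sqrt\kappa\sum_j(v_{j+1}w_j-v_jw_{j+1}).\end{aligned}\tag{2.13}$$

Let $K=\{v:v_j\ge0\text{ for all }j\}$. Let $V_1$ and $V_2$ consist of the sequences supported on odd and on even indices. We identify functionals with sequences through the standard $\ell^2$ pairing.

**Definition 2.1.** A *sweep method* starts from the sequences $0$ and $f$. In each sweep it first applies $A$ and the Riesz map $v\mapsto(v,\cdot)$ to any sequences available at the start of that sweep. It then performs finitely many operations of two kinds:

- It forms a linear combination of available sequences, with arbitrary coefficients.
- It solves a variational inequality on $K_i(v)$ for a positive multiple of the inner product, where $v\in K$ and the load are available sequences.

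The skew term in (2.13) vanishes on $V_i\times V_i$, so local problems for $A$ are included. The method of [5] and Algorithm 2.2, started from $0$, are sweep methods.

**Theorem 2.3.** *The data (2.13) satisfy (A) and (D) with the given $\gamma$ and $C_0$, and with $N=2$. There is a load $f$, with $u\neq0$, such that every $v$ produced by a sweep method in $k$ sweeps satisfies*
$$\|v-u\|^2\ge2\exp\Big(-\frac{4(k+1)}{\sqrt{C_0}\,(1+\gamma)}\Big)E(0).$$

*Proof.* We have $v_{j+1}w_j-v_jw_{j+1}=(v_{j+1}-v_j)w_j-v_j(w_{j+1}-w_j)$. Hence the skew term is bounded by $\gamma\|v\|\|w\|$, which proves (A). For $z\in V_i$ we have $\|z\|^2\le(1+2\kappa)\sum_jz_j^2$. Splitting $w-v$ by parity therefore proves (D).

Let $t>0$ solve
$$2\kappa(\cosh t-1)+2\gamma\sqrt\kappa\,\sinh t=1.$$
Then $s=\sqrt\kappa\,t$ satisfies $s^2+2\gamma s\le1$, so $s\le1/(1+\gamma)$. As $\kappa\ge C_0/3$, it follows that $t\le2/(\sqrt{C_0}(1+\gamma))$.

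Take $u=(e^{-tj})_{j\ge1}$ and $f=Au$. Then $u$ solves (2.1), and $E(0)=\frac12\|u\|^2$. By the choice of $t$, $f_j=0$ for $j\ge2$.

The operator $A$ and the Riesz map are tridiagonal. The local problems are diagonal, so their solutions vanish wherever the load vanishes. By induction, after $k$ sweeps every available sequence $v$ has $v_j=0$ for $j>k+1$. Keeping only the terms with $j>k+1$ in the norm, we get $\|v-u\|^2\ge e^{-2t(k+1)}\|u\|^2$. ∎

Thus, for $N=2$, the exponent in (2.12) is optimal among sweep methods up to an absolute constant. We make no such claim about the dependence on $N$ or about the prefactor.

### 2.5. A scheme with nonsymmetric local problems

In a two-level method, most of the nonsymmetry may lie within the coarse space. It then pays to keep the full form in the subproblems. In this subsection $\langle Av,w\rangle=a(v,w)$ is a bounded bilinear form with $a(v,v)=\|v\|^2$. We replace (D) by a constraint decomposition in the sense of Tai [17].

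**(C)** *For each $v\in K$ there are given closed convex sets $S_i(v)\subset V_i$ with $v+\sum_iS_i(v)\subset K$. Moreover, $u-v=\sum_iw_i$ for some $w_i\in S_i(v)$ with $\sum_i\|w_i\|^2\le C_0\|u-v\|^2$.*

For $z=(z_i)\in\prod_iV_i$ write $|z|^2=\sum_i\|z_i\|^2$. Let $\tau>0$ satisfy

$$|\mathcal M(w,z)|\le\tau|w||z|,\qquad\text{where}\quad\mathcal M(w,z)=\sum_{i\ne j}a(w_j,z_i).\tag{2.14}$$

The diagonal terms $a(w_i,z_i)$ do not enter $\tau$.

**Algorithm 2.3.** *Fix an integer $r\ge1$. Given $u_n\in K$, set $z^0=z^{-1}=0$.*

1. *For $k=0,\dots,r-1$, and for all $i$ in parallel, find $z_i^{k+1}\in S_i(u_n)$ such that, for all $z\in S_i(u_n)$,*

$$\begin{aligned}&a\Big(u_n+z_i^{k+1}+\sum_{j\ne i}(2z_j^k-z_j^{k-1}),\ z-z_i^{k+1}\Big)\\&\qquad+2\tau\,(z_i^{k+1}-z_i^k,\ z-z_i^{k+1})\ \ge\ \langle f,z-z_i^{k+1}\rangle.\end{aligned}\tag{2.15}$$

2. *Set $u_{n+1}=u_n+\frac1r\sum_{k=1}^r\sum_iz_i^k$.*

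Each problem (2.15) is coercive and so has a unique solution.

**Theorem 2.4.** *Let $a$ be as above, and assume (C) and (2.14). For every $u_0\in K$, the iterates of Algorithm 2.3 lie in $K$ and satisfy*
$$\|u_{n+1}-u\|^2\le\frac{\tau C_0}{r}\,\|u_n-u\|^2.$$

*Proof.* Decompose $u-u_n=\sum_iw_i$ as in (C). Put
$$\xi^k=z^k-w,\qquad\eta^k=z^k-z^{k-1},\qquad y^k=u_n+\sum_iz_i^k.$$
Then $y^k-u=\sum_i\xi_i^k$, and $y^k\in K$ for $k\ge1$. The first argument of $a$ in (2.15) equals $y^{k+1}+\sum_{j\ne i}(\eta_j^k-\eta_j^{k+1})$. Taking $z=w_i$ and summing over $i$ gives
$$\langle Ay^{k+1}-f,y^{k+1}-u\rangle+\mathcal M(\eta^k-\eta^{k+1},\xi^{k+1})+\tau\big(|\xi^{k+1}|^2-|\xi^k|^2+|\eta^{k+1}|^2\big)\le0.$$
The first term is at least $\|y^{k+1}-u\|^2$, by (2.1). By (2.14),
$$\mathcal M(\eta^k,\xi^{k+1})\ge\mathcal M(\eta^k,\xi^k)-\tfrac\tau2\big(|\eta^k|^2+|\eta^{k+1}|^2\big).$$
Hence $\Psi_k=\tau|\xi^k|^2-\mathcal M(\eta^k,\xi^k)+\frac\tau2|\eta^k|^2$ satisfies
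$$\|y^{k+1}-u\|^2+\Psi_{k+1}\le\Psi_k.$$
By (2.14), $\Psi_k\ge0$. Also $\Psi_0=\tau|w|^2\le\tau C_0\|u_n-u\|^2$. Since $u_{n+1}$ is the mean of $y^1,\dots,y^r$, summation and convexity complete the proof. ∎

## 3. An application to obstacle problems with convection

Let $\Omega\subset\mathbb R^d$ be a bounded domain. Take $V=H_0^1(\Omega)$ with $(v,w)=\int_\Omega\nabla v\cdot\nabla w\,dx$, and let $K=\{v\in V:v\ge0\}$. We write $\|\cdot\|_0$ for the $L^2$ norm, and let $C_\Omega$ satisfy $\|v\|_0\le C_\Omega\|v\|$ on $V$. Consider

$$\langle Av,w\rangle=\int_\Omega\big[\sigma(x,\nabla v)\cdot\nabla w+(\mathbf b\cdot\nabla v)\,w\big]\,dx.\tag{3.1}$$

Here $\mathbf b\in L^\infty(\Omega)^d$ and $\operatorname{div}\mathbf b=0$. The flux $\sigma$ is measurable in $x$, with $\sigma(x,0)=0$ and
$$(\sigma(x,p)-\sigma(x,q))\cdot(p-q)\ge|p-q|^2,\qquad|\sigma(x,p)-\sigma(x,q)|\le L|p-q|.$$
It need not be a gradient. The convection term is skew, so (A) holds with

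$$\gamma=\sqrt{L^2-1}+C_\Omega\|\mathbf b\|_\infty.\tag{3.2}$$

Cover $\Omega$ by open subsets $\Omega_1,\dots,\Omega_J$, with each point in at most $N_c$ of them. Let $V_i$ consist of the functions in $V$ that vanish a.e. outside $\Omega_i$. We assume that there are Lipschitz functions $\phi_i$ on $\overline\Omega$ and a number $\delta>0$ such that

$$\phi_i\ge0,\qquad\sum_i\phi_i=1,\qquad\phi_i=0\ \text{ in }\Omega\setminus\Omega_i,\qquad|\nabla\phi_i|\le1/\delta.\tag{3.3}$$

**Lemma 3.1.** *Assumption (D) holds with $N=N_c$ and $C_0=2+2N_cC_\Omega^2/\delta^2$.*

*Proof.* For $v,w\in K$ take $w_i=\phi_i(w-v)$. Then $v+w_i=(1-\phi_i)v+\phi_iw\ge0$, and
$$\sum_i\|w_i\|^2\le2\|w-v\|^2+2N_c\delta^{-2}\|w-v\|_0^2.$$
This proves part 1. For part 2, at almost every point at most $N_c$ of the $z_i$, and of their gradients, are nonzero. The norm bound follows from the Cauchy–Schwarz inequality. If $z_i\ge-v$ for all $i$, it also follows that $\sum_iz_i\ge-N_cv$. ∎

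Combining the lemma with Theorem 2.2 gives the following.

**Theorem 3.1.** *For the operator (3.1) and a decomposition satisfying (3.3), Algorithm 2.2 converges for every $f\in V'$ and every $u_0\in K$. Estimate (2.12) holds with $\gamma$ from (3.2) and with $N$, $C_0$ from Lemma 3.1.*

**Remark 3.1.** If $0\le u_0\le u$, as required in [5], then $2u-u_0\in K$. Testing (2.1) with $u_0$ and with $2u-u_0$ gives $E(u_0)=\frac12\|u_0-u\|^2$. In that case (2.12) involves only the norm of the error.

## 4. An application to two-level finite element methods

Let $\Omega$ be polyhedral and $d\le3$. Let $\mathcal T_H$ and its refinement $\mathcal T_h$ be shape-regular, quasi-uniform simplicial meshes. From now on $V$ is the space of continuous piecewise linear functions on $\mathcal T_h$ that vanish on $\partial\Omega$, and $K$ is its nonnegative cone. The solution of (2.1) with the operator (3.1) is denoted by $u_h$. We impose no condition on the signs of the stiffness matrix.

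Assume that each $\Omega_i$ is the interior of a union of fine elements, that its diameter is at most $c_1H$, and that (3.3) holds. For $i\ge1$, let $V_i$ consist of the functions in $V$ that vanish outside $\Omega_i$. We add the coarse piecewise linear space $V_0\subset V$. Constants $C$ depend only on $d$, $c_1$, $N_c$ and the regularity of the meshes.

Put $s_1=1$, $s_2=1+\log(H/h)$ and $s_3=H/h$. We use the discrete Sobolev inequality

$$(\operatorname{osc}_Te)^2\le Cs_dH^{2-d}\int_T|\nabla e|^2\,dx\qquad\forall e\in V,\ T\in\mathcal T_H.\tag{4.1}$$

It is elementary for $d=1$. For $d=2$ see [18, Chapter 4]. For $d=3$ it follows from the inverse estimate between $L^\infty$ and $L^6$ and the Sobolev–Poincaré inequality.

The next construction and Lemma 4.1 are due to Tai [17]; we include the short proof. For $v\in K$, let $Qv\in V_0$ take at each coarse vertex the minimum of $v$ over the closed coarse elements containing that vertex. Then $0\le Qv\le v$. With $I_h$ the nodal interpolant, define
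$$S_0(v)=\{z\in V_0:z\ge-Qv\},\qquad S_i(v)=\{z\in V_i:z\ge-I_h(\phi_i(v-Qv))\}\quad(i\ge1).$$

**Lemma 4.1.** *The spaces $V_0,\dots,V_J$ satisfy (C) and (D), with $N=N_c+1$ and $C_0=Cs_d(1+H/\delta)^2$.*

*Proof.* The lower bounds defining the sets $S_i(v)$ are nonpositive and add up to $-v$. Hence $S_i(v)\subset K_i(v)$ and $v+\sum_iS_i(v)\subset K$. Part 2 of (D) follows as in Lemma 3.1.

For $v,w\in K$ put
$$e=w-v,\qquad w_0=Qw-Qv,\qquad w_i=I_h(\phi_i(e-w_0))\quad(i\ge1).$$
Then $\sum_{i\ge0}w_i=e$. Moreover $w_i\in S_i(v)$ for all $i\ge0$, because $Qw\ge0$ and $I_h(\phi_i(w-Qw))\ge0$.

For $T\in\mathcal T_H$, let $\omega_T$ be the union of the coarse elements touching $T$. The values of $w_0$ at the vertices of $T$ lie between the minimum and the maximum of $e$ on $\omega_T$. Thus $|e-w_0|+H|\nabla w_0|\le C\operatorname{osc}_{\omega_T}e$ on $T$. Applying (4.1) to the elements of $\omega_T$ and summing, we get
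$$\|w_0\|^2+H^{-2}\|e-w_0\|_0^2\le Cs_d\|e\|^2.$$
On each fine element, $\phi_i$ differs from a constant in $[0,1]$ by at most $Ch/\delta$. The inverse inequality then gives
$$\sum_{i\ge1}\|w_i\|^2\le C\big(\|e-w_0\|^2+\delta^{-2}\|e-w_0\|_0^2\big).$$
These two estimates prove part 1 of (D). The choice $w=u_h$ proves (C). ∎

Now take $\sigma(x,p)=p$, so that

$$a(v,w)=\int_\Omega\big[\nabla v\cdot\nabla w+(\mathbf b\cdot\nabla v)\,w\big]\,dx.\tag{4.2}$$

**Lemma 4.2.** *For the form (4.2), inequality (2.14) holds with $\tau=(N_c+1)(1+c_1H\|\mathbf b\|_\infty)$.*

*Proof.* Put $\beta=1+c_1H\|\mathbf b\|_\infty$. For $z_i\in V_i$ with $i\ge1$, let $\hat z_i=|\nabla z_i|+|\mathbf b||z_i|$, and define $\hat w_i$ in the same way. The function $\hat z_i$ vanishes outside $\Omega_i$, and Friedrichs' inequality on $\Omega_i$ gives $\|\hat z_i\|_0\le\beta\|z_i\|$. We have
$$|a(w_j,z_i)|\le\int_\Omega|\nabla w_j|\,\hat z_i\,dx\quad(i\ge1),\qquad|a(w_j,z_0)|\le\int_\Omega|\nabla z_0|\,\hat w_j\,dx\quad(j\ge1).$$
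The second bound uses the skew symmetry of the convection term. These bounds cover all pairs $i\neq j$. Summing and using the finite overlap, we obtain
$$|\mathcal M(w,z)|\le\beta\sqrt{N_c}\,|w|\Big(\sqrt{N_c+1}\,\Big(\sum_{i\ge1}\|z_i\|^2\Big)^{1/2}+\|z_0\|\Big)\le\beta\sqrt{N_c(N_c+2)}\,|w||z|.$$
Since $N_c(N_c+2)\le(N_c+1)^2$, the lemma follows. ∎

**Theorem 4.1.** *Under the assumptions of this section, the following hold for every load and every $u_0\in K$.*

1. *For the operator (3.1), the two-level Algorithm 2.2 satisfies (2.12) with $u=u_h$, $\gamma$ from (3.2), $N=N_c+1$ and $C_0=Cs_d(1+H/\delta)^2$.*
2. *For the form (4.2), use the two-level Algorithm 2.3 with $\tau$ from Lemma 4.2 and $r=\lceil2\tau C_0\rceil$. Then*
$$\|u_{n+1}-u_h\|^2\le\tfrac12\|u_n-u_h\|^2,\qquad r\le C\,(1+H\|\mathbf b\|_\infty)\Big(1+\frac H\delta\Big)^2s_d.$$

*Proof.* Part 1 follows from Lemma 4.1 and Theorem 2.2. Part 2 follows from Lemmas 4.1 and 4.2 and Theorem 2.4. ∎

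The factor $s_d(1+H/\delta)^2$ is the one already present in the symmetric theory [17], and we do not remove it. Part 2 places no smallness condition on $H$. When $H\|\mathbf b\|_\infty$ is bounded, the estimate is independent of the global Péclet number $C_\Omega\|\mathbf b\|_\infty$. It is thus a counterpart for obstacle problems of the two-level theory for nonsymmetric equations in [7].

## References

[1] L. Badea, *Convergence rate of a Schwarz multilevel method for the constrained minimization of nonquadratic functionals*, SIAM J. Numer. Anal., 44 (2006), pp. 449–477.

[2] L. Badea, *Additive and restricted additive Schwarz–Richardson methods for inequalities with nonlinear monotone operators*, Comput. Optim. Appl., 74 (2019), pp. 345–385.

[3] L. Badea and R. Krause, *One- and two-level Schwarz methods for variational inequalities of the second kind and their application to frictional contact*, Numer. Math., 120 (2012), pp. 573–599.

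[4] L. Badea, X.-C. Tai and J. Wang, *Convergence rate analysis of a multiplicative Schwarz method for variational inequalities*, SIAM J. Numer. Anal., 41 (2003), pp. 1052–1073.

[5] L. Badea and J. Wang, *An additive Schwarz method for variational inequalities*, Math. Comp., 69 (2000), pp. 1341–1354.

[6] E. Bueler and P. E. Farrell, *A full approximation scheme multilevel method for nonlinear variational inequalities*, arXiv:2308.06888.

[7] X.-C. Cai and O. B. Widlund, *Domain decomposition algorithms for indefinite elliptic problems*, SIAM J. Sci. Statist. Comput., 13 (1992), pp. 243–258.

[8] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.

[9] G. Kotsalis, G. Lan and T. Li, *Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation*, arXiv:2011.02987.

[10] Y. Malitsky and M. K. Tam, *A forward-backward splitting method for monotone inclusions without cocoercivity*, SIAM J. Optim., 30 (2020), pp. 1451–1472.

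[11] M. Munteanu and L. F. Pavarino, *An overlapping additive Schwarz–Richardson method for monotone nonlinear parabolic problems*, Electron. Trans. Numer. Anal., 30 (2008), pp. 359–376.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[13] Y. Nesterov and L. Scrimali, *Solving strongly monotone variational and quasi-variational inequalities*, Discrete Contin. Dyn. Syst., 31 (2011), pp. 1383–1396.

[14] J. Park, *Additive Schwarz methods for convex optimization as gradient methods*, SIAM J. Numer. Anal., 58 (2020), pp. 1495–1530.

[15] J. Park, *Accelerated additive Schwarz methods for convex optimization with adaptive restart*, arXiv:2011.02695.

[16] J. Park, *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization*, arXiv:2612.49630.

[17] X.-C. Tai, *Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities*, Numer. Math., 93 (2003), pp. 755–786.

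[18] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, Berlin, 2005.

[19] P. Tseng, *On accelerated proximal gradient methods for convex-concave optimization*, manuscript, University of Washington, 2008.

[20] O. Widlund, *A Lanczos method for a class of nonsymmetric systems of linear equations*, SIAM J. Numer. Anal., 15 (1978), pp. 801–812.

[21] J. Zeng and S. Zhou, *On monotone and geometric convergence of Schwarz methods for two-sided obstacle problems*, SIAM J. Numer. Anal., 35 (1998), pp. 600–616.
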